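\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Structured Linear Contextual Bandits:\\ The Optimal Smoothed Regret of Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits in which an adaptive adversary chooses the contexts, Gaussian noise of variance $\sigma^2$ is added to every coordinate, and the unknown parameter in $\R^p$ has a structure whose error set has Gaussian width $w$. Sivakumar, Wu and Banerjee bounded the regret of a greedy algorithm in this model by $\tilde O(w\sqrt T/\sigma)$. We give a deterministic greedy algorithm with regret $\tilde O(\sqrt{wT}/\sigma+w\sqrt T)$ for every structure, every dimension and every $\sigma\le1$. In the usual regime $\sigma\le1/\sqrt p$ we attain this rate in polynomial time, which lowers the unstructured bound at $\sigma=1/\sqrt p$ from $p\sqrt T$ to $p^{3/4}\sqrt T$. For unstructured, sparse and low rank parameters we prove that no greedy algorithm does better, up to logarithmic factors. The gain comes from the contexts that were offered but not chosen. A greedy algorithm that ignores them cannot improve on $w\sqrt T/\sigma$.
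\end{abstract}

\section{Introduction}

In a linear contextual bandit \cite{chu}, a learner is shown $k$ contexts $x_1^t,\dots,x_k^t\in\R^p$ in each round $t=1,\dots,T$. It picks one of them, $z^t=x^t_{i^t}$, and observes the reward $y^t=\ip{z^t}{\theta^*}+\omega^t$, where $\theta^*$ is unknown and $\omega^t$ is noise. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_i\ip{x_i^t}{\theta^*}-\ip{z^t}{\theta^*}\Big).
\]
We call an algorithm \emph{greedy} if it computes an estimate $\hat\theta^t$ deterministically from the earlier rounds and then plays the first index maximizing $\ip{x_i^t}{\hat\theta^t}$. Such an algorithm uses no randomization, bonus or forced sampling, and in the worst case its regret is linear in $T$.

Kannan et al.\ \cite{kmrw} showed that the worst case disappears under smoothing. In their model $x_i^t=\mu_i^t+g_i^t$, where an adaptive adversary picks $\mu_i^t$ in the unit ball and the $g_i^t\sim N(0,\sigma^2I)$ are independent. They bounded the regret of greedy least squares by $\tilde O(\sqrt{pT}/\sigma^2)$. Sivakumar, Wu and Banerjee \cite{swb} let $\theta^*$ be structured, in the sense that a norm $R(\theta^*)$ is small. Their main single parameter result (Theorem 2 there) is
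\begin{equation}\label{eq:old}
\Reg(T)=\tilde O\Big((1+\sigma w)\,\frac{w\sqrt T}{\sigma}\Big),
\end{equation}
which they summarize as $\tilde O(w\sqrt T/\sigma)$. Here $w$ is the Gaussian width of the set of unit descent directions of $R$ at $\theta^*$. Liu et al.\ \cite{liu} analyzed the greedy Lasso for $s$-sparse $\theta^*$, and their bound is again proportional to $w\approx\sqrt{s\log p}$. Faster rates in $T$ are known when the contexts are independent across rounds \cite{bbk,kimoh,rsvw}.

We show that the factor $w/\sigma$ can be replaced by $\sqrt w/\sigma+w$. Our main result, Theorem~\ref{thm:all}, is a greedy algorithm with
\begin{equation}\label{eq:new}
\Reg(T)=\tilde O\Big(\frac{\sqrt{wT}}{\sigma}+w\sqrt T\Big)
\end{equation}
against the same adversary, for all $\sigma\le1$. The bound does not involve $p$, it is logarithmic in $k$, and it is smaller than \eqref{eq:old} by a factor of at least $\sqrt w$. We add four observations.
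\begin{enumerate}
\item For $\sigma\le1/\sqrt p$, the regime of the examples in \cite{swb}, a polynomial time algorithm attains \eqref{eq:new} without knowing $w$ (Theorem~\ref{thm:small}). Its regret is also at most $\tilde O(w/(\sigma^3\|\theta^*\|))$, which is polylogarithmic in $T$. Our algorithm for larger $\sigma$ is not computationally efficient.
\item For unstructured, sparse and low rank parameters, both bounds are optimal among all greedy algorithms up to logarithmic factors, already for $k=2$ (Theorem~\ref{thm:lower}). When $\sigma\ge1/\sqrt w$, the rate \eqref{eq:new} is optimal for these structures even among algorithms that explore.
\item The estimators in \cite{kmrw,liu,swb} depend only on the chosen contexts and their rewards. We prove that $w\sqrt T/\sigma$ is a barrier for every greedy algorithm of that kind. So \eqref{eq:new} cannot come from a sharper analysis of those estimators.
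\item At $\sigma=1/\sqrt p$ we obtain $\tilde O(p^{3/4}\sqrt T)$ without structure and $\tilde O(s^{1/4}\sqrt{pT})$ under sparsity. These are below the rates $p\sqrt T$ and $\sqrt{spT}$ of optimistic algorithms \cite{aps11,aps12}, which \cite{swb} matched. Jin \cite{jin} recently showed that $p^{3/4}\sqrt T$ is the minimax rate for unsmoothed adaptive contexts with polynomially many arms $k\ge p$, using an exponential time algorithm that explores. With few arms and small $\sigma$, exploration \cite{fr,jin} beats every greedy algorithm.
\end{enumerate}

Section~\ref{sec:overview} explains the ideas and their sources. Section~\ref{sec:upper} gives the algorithms and regret bounds, and Section~\ref{sec:lower} gives the lower bounds. Proofs are in the appendices.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\B$ for the Euclidean unit ball, and $\Pi_S$ for a nearest point map onto a closed set $S$. The Gaussian width of $S$ is $w(S)=E\sup_{u\in S}\ip gu$ with $g\sim N(0,I)$. The letters $c,C$ denote positive absolute constants that may differ between occurrences, and $\tilde O$ hides logarithmic factors.

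\section{Overview of Main Technical Results}\label{sec:overview}

Logarithmic factors are ignored in this section.

{\bf Episodic algorithm.} As in \cite{swb}, episodes double in length. The episode covering rounds $n+1,\dots,2n$ starts from a pilot estimate with Euclidean error $\epsilon\approx w/(\sigma\sqrt n)$. If the pilot is kept for the whole episode, the adversary can align an arm with its error so that this arm is best but looks worse. The arm is never played, and each round costs about $\epsilon$. This accounts for the rate $w\sqrt T/\sigma$.

{\bf Estimation error.} To carry out this attack the adversary has to display the error direction. Once a unit vector has been displayed, the perturbations in the next $b$ rounds let us estimate its mean reward to accuracy $1/(\sigma\sqrt b)$, although it is never played. We make the estimate agree with all such measurements. Correcting an error of size $e$ uses up about $e^2$ of a total budget $\epsilon^2$, and an error can be exploited for only $b$ rounds before it is corrected.

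{\bf Regret.} The squared prediction errors on all offered contexts in an episode therefore sum to about
\[
b\epsilon^2+\frac n{\sigma^2b}\approx\frac1{\sigma^2}\Big(\frac{w^2b}n+\frac nb\Big).
\]
This is $w/\sigma^2$ at $b=n/w$, which gives regret $\sqrt{wn}/\sigma$. When $\sigma^2p$ is large the contexts are long and must first be denoised, at the additional cost $w\sqrt n$.

{\bf Lower bounds.} In dimension $d$, the adversary splits time into $\sqrt d$ phases. In each phase it displays an error direction on $\sqrt d$ new coordinates, but hides its sign. It moves on before the learner can determine the sign.

{\bf Sources of the techniques.} Our measurements for small $\sigma$ are a variant of the decorrelation method of Deshpande et al.\ \cite{dmst}, who also observed that it amounts to stochastic gradient descent in reverse order. Projecting a linear estimate onto a structure set follows \cite{pvy}. For large $\sigma$ we build debiasing weights online, as in \cite{djm}, using an approachability argument \cite{blackwell}. Charging corrections to a bounded potential is familiar from private query answering \cite{hr} and appears in the repair process of \cite{jin}. The lower bound in \cite{jin} also proceeds in blocks that each hide a direction of posterior uncertainty. Unchosen contexts have been used in doubly robust estimators for stochastic contexts \cite{kpo}. Passing from a margin condition to logarithmic regret is standard \cite{gz,kimoh}.

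\section{Single Parameter Regret Analysis}\label{sec:upper}

Let $k,T\ge2$, $0<\sigma\le1$ and $0<\delta\le1/2$ be known. The learner also knows a closed set $K\subseteq\B$ that contains $\theta^*$ and at least one other point. For $\theta\in K$ define the error set
\[
A(\theta)=\Big\{\frac{\theta'-\theta}{\|\theta'-\theta\|}:\theta'\in K,\ \theta'\ne\theta\Big\},
\]
and let $w\ge\max\{1,w(A(\theta^*))\}$. The setting of \cite{swb}, with the usual normalization $\|\theta^*\|\le1$, is $K=\{\theta\in\B:R(\theta)\le R(\theta^*)\}$. Then $A(\theta^*)$ is contained in the error set used there. We do not need $K$ to be convex.

The adversary may use $\theta^*$, the history and private randomness. Let $\cF_{t-1}$ contain everything determined before $g^t=(g_i^t)_i$ is drawn, including the $\mu_i^t$ and $\hat\theta^t$. We write $E_t$ and $P_t$ for conditioning on $\cF_{t-1}$. The noise satisfies $E[e^{\lambda\omega^t}\mid\cF_{t-1},g^t]\le e^{\lambda^2/2}$ for all $\lambda$; larger noise levels reduce to this one by rescaling. Set
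\[
L=10\log\frac{2kT}{\sigma\delta},\qquad \beta=2\sqrt L,\qquad \sigma_0=\frac{\sigma}{50\sqrt L}.
\]
A statement holds \emph{with high probability} (w.h.p.) if it fails with probability at most $10kTe^{-L}$. Each theorem uses at most $10kT^2$ such statements, so they hold together with probability at least $1-\delta$.

The first lemma reduces regret to prediction errors. The second says that a greedy choice retains some randomness in every direction.

\begin{lemm}[{\bf Regret and Prediction Error}]\label{lem:reg}
Consider a greedy algorithm with $\hat\theta^t\in\B$. Let $\Delta^t=\hat\theta^t-\theta^*$ and $e_t=\max_i|\ip{x_i^t}{\Delta^t}|$. Then $\Reg(T)\le2\sum_te_t$. If $\theta^*\ne0$, then w.h.p.
\[
\Reg(T)\le\frac{C\sqrt L}{\sigma\|\theta^*\|}\sum_{t=1}^T\big(e_t^2+\sigma^2L\|\Delta^t\|^2\big)+CL^{3/2}.
\]
\end{lemm}

\begin{lemm}[{\bf Properties of the Chosen Contexts}]\label{lem:ball}
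For every greedy algorithm and every $\cF_{t-1}$-measurable vector $u$, we have $P_t(|\ip{z^t}u|\ge\sigma_0\|u\|)\ge3/4$.
\end{lemm}

\subsection{Small Perturbations}

Assume $\sigma\le1/\sqrt p$. Put $\nu=8L/\sigma_0^2$, $b_0=\nu\beta^2$ and $\tilde z^t=z^t\mathbf 1\{\|z^t\|\le\beta\}$. For a window $W$ of $b\ge b_0$ consecutive rounds, define the \emph{replay estimate} $\xi_W$ by starting at $\xi=0$ and applying
\[
\xi\leftarrow\xi+\frac\nu b\,\tilde z^t\big(y^t-\ip{\tilde z^t}\xi\big)
\]
for $t\in W$ in \emph{decreasing} order. We avoid least squares because adaptive data can inflate its error in a fixed direction \cite{lat}.

\begin{lemm}[{\bf Replay Estimation Error}]\label{lem:replay}
Fix a window $W$ of length $b\ge b_0$ and a vector $v$ determined before $W$ begins. Let $\alpha_b=2\sqrt{\nu L/b}$. Then w.h.p.
\[
|\ip v{\xi_W-\theta^*}|\le\alpha_b\|v\|\qquad\text{and}\qquad\|\Pi_K(\xi_W)-\theta^*\|\le Cw\alpha_b.
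\]
\end{lemm}

Every context offered so far is now checked against the rounds that followed it. Let $\cC_t$ be the set of $\theta\in\B$ such that
\begin{equation}\label{eq:constraints}
|\ip{x_i^s}{\theta-\xi_{(s,s+b]}}|\le\alpha_b\|x_i^s\|
\end{equation}
for all arms $i$, all $s\ge1$ and all powers of two $b\ge b_0$ with $s+b<t$. These sets are closed, convex and decreasing in $t$.

\begin{algorithm}[ht]
\caption{Greedy with checked contexts (small perturbations)}\label{alg:small}
\begin{algorithmic}[1]
\STATE Play round 1 with $\hat\theta^1=0$
\FOR{$n=1,2,4,\dots$ with $n<T$}
\STATE Set the pilot $\bar\theta=\Pi_K(\xi_{(0,n]})$ if $n\ge b_0$, and $\bar\theta=0$ otherwise
\FOR{$t=n+1$ to $\min\{2n,T\}$}
\STATE Set $\hat\theta^t=\Pi_{\cC_t}(\bar\theta)$, or $\hat\theta^t=\bar\theta$ if $\cC_t$ is empty
\STATE Observe the contexts, play greedily for $\hat\theta^t$, and store all contexts and the reward
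\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:small} needs one projection onto $K$ per episode and one convex quadratically constrained program of polynomial size per round. The next lemma limits how far its estimates move within an episode.

\begin{lemm}[{\bf Stability of Nested Projections}]\label{lem:stable}
Let $\cC_1\supseteq\dots\supseteq\cC_N$ be closed convex sets containing $\theta^*$. Let $\theta^t=\Pi_{\cC_t}(\bar\theta)$ and $\epsilon=\|\bar\theta-\theta^*\|$. Then $\|\theta^t-\theta^*\|\le\epsilon$ for all $t$, and $\sum_{t\le N-h}\|\theta^{t+h}-\theta^t\|^2\le h\epsilon^2$ for every integer $h\ge1$.
\end{lemm}

\begin{theo}[{\bf Regret Bounds for Small Perturbations}]\label{thm:small}
Let $\sigma\le1/\sqrt p$. Against every smoothed adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:small} satisfies
\[
\Reg(T)\le C\min\Big\{L^{5/2}\,\frac{\sqrt{wT}}\sigma,\ \ L^{11/2}\,\frac{w}{\sigma^3\|\theta^*\|}\Big\}.
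\]
\end{theo}

\subsection{Arbitrary Perturbations}

Now let $\sigma\le1$ and $p$ be arbitrary, and suppose that $w$ is known. We may round $T$ up to a power of two, since regret is nondecreasing. Contexts can have norm about $\sigma\sqrt p$, so we control them only along a finite set of candidate parameters.

\begin{lemm}[{\bf Candidate Set and Pilot Error}]\label{lem:net}
There is a set $\cN\subseteq K$, depending only on $(K,w,T)$, that satisfies $\log|\cN|\le CLw^2$ and contains a point $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le1/T$. Put $H=\log(2|\cN|)+Lw^2$. For any greedy algorithm and fixed $n$, a minimizer $\bar\theta$ of $\sum_{t\le n}(y^t-\ip{z^t}\theta)^2$ over $\cN$ satisfies w.h.p.
\[
\|\bar\theta-\theta^*\|\le\epsilon_n:=\min\Big\{2,\ \frac8{\sigma_0}\sqrt{\frac Hn}\Big\}.
\]
\end{lemm}

Let $J$ be the largest power of two not exceeding $\min\{w,\sigma^{-2}\}$. An episode of length $n\ge H$ is cut into blocks $I_1,\dots,I_J$ of length $b=n/J$. One estimate $\theta_j$ is used throughout $I_j$.

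{\bf Denoising.} After block $j$, choose vectors $\tilde\mu_i^t\in\B$, for $t\in I_j$ and $i\le k$, such that
\begin{equation}\label{eq:denoise}
\sum_{t\in I_j}\max_i|\ip{x_i^t-\tilde\mu_i^t}{\theta_j-\theta}|\le\sigma\|\theta_j-\theta\|\big(b\sqrt L+\sqrt{2bH}\big)\qquad\text{for all }\theta\in\cN.
\end{equation}
Take the solution of least norm, or zero vectors if there is no solution. Let $M_j$ be the set of these vectors.

{\bf Measuring.} The mean reward of each $v\in M_j$ is estimated from block $j+1$. Let $\pi$ be a symmetric probability distribution on $U=\cN\cup(-\cN)$. Put $\tau=2/\sigma_0$, $\kappa=\tau\sqrt b$ and $\eta=\sqrt{H/n}/(400L)$, and define
\[
G_\pi(r)=\frac1\eta\log\sum_{u\in U}\pi(u)e^{\eta\ip ru},\qquad
F_\pi(r)=\min_{q\in\R^p}\Big\{G_\pi(q)+\frac{\|r-q\|^2}{2\kappa}\Big\}.
\]
Start with $r=0$. For $t\in I_{j+1}$ in increasing order, with $\sign0=1$, set
\begin{equation}\label{eq:balance}
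a_t=\tau\sign\ip{z^t}{\nabla F_\pi(r)},\qquad r\leftarrow r+v-a_tz^t.
\end{equation}
Call the final residual $r(v)$, and let $\hat y(v)=b^{-1}\sum_{t\in I_{j+1}}a_ty^t$. By construction,
\begin{equation}\label{eq:identity}
b\big(\ip v{\theta^*}-\hat y(v)\big)=\ip{r(v)}{\theta^*}-\sum_{t\in I_{j+1}}a_t\omega^t.
\end{equation}

\begin{lemm}[{\bf Residual Bound}]\label{lem:balance}
If $v\in\B$ and $\pi$ are determined before block $j+1$, then w.h.p.
\[
G_\pi(r(v))\le\Gamma:=C\big(\tau L\sqrt b+\eta bL^2+L/\eta\big).
\]
\end{lemm}

Algorithm~\ref{alg:all} feeds these measurements to online gradient descent \cite{zink}. It also moves $\pi$ toward the candidates along which residuals have been large. As a result, the entropy $H$ enters the residual bound once per episode and not once per block.

\begin{algorithm}[ht]
\caption{Greedy with checked contexts (arbitrary perturbations)}\label{alg:all}
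\begin{algorithmic}[1]
\STATE Use the estimate $0$ in round 1 and in every episode $(n,2n]$ with $n<H$
\FOR{each remaining episode $(n,2n]$, with $n<T$ a power of two}
\STATE Compute $\bar\theta$ as in Lemma~\ref{lem:net}, and let $V=\{\theta\in\B:\|\theta-\bar\theta\|\le\epsilon_n\}$
\STATE Set $\theta_1=\theta_2=\bar\theta$, let $\pi_1$ be uniform on $U$, and play block $I_1$ greedily for $\theta_1$
\FOR{$j=1$ to $J-1$}
\STATE Compute $M_j$ from \eqref{eq:denoise}, and play block $I_{j+1}$ greedily for $\theta_{j+1}$
\STATE For each $v\in M_j$, compute $r(v)$ and $\hat y(v)$ from \eqref{eq:balance} with $\pi=\pi_j$
\STATE Let $f_j(\theta)=\max_{v\in M_j}|\ip v\theta-\hat y(v)|$ and $\psi_j(u)=\max_{v\in M_j}|\ip{r(v)}u|$
\STATE Set $\theta_{j+2}=\Pi_V\big(\theta_{j+1}-\epsilon_nJ^{-1/2}s_j\big)$, where $s_j$ is a subgradient of $f_j$ at $\theta_{j+1}$
\STATE Set $\pi_{j+1}(u)\propto\pi_j(u)e^{\eta\psi_j(u)}$
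\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theo}[{\bf Regret Bounds for Arbitrary Perturbations}]\label{thm:all}
Let $\sigma\le1$ and let $p$ be arbitrary. Against every smoothed adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:all} satisfies
\[
\Reg(T)\le CL^{3/2}\Big(\frac{\sqrt{wT}}\sigma+w\sqrt T\Big).
\]
\end{theo}

\subsection{Examples}

The error sets of the $\ell_1$ norm and the nuclear norm have squared widths $O(s\log(ep))$ and $O(r(m_1+m_2))$, respectively \cite{crpw}. Substituting these into Theorem~\ref{thm:small} gives the following.

\begin{corollary}
Let $\sigma=1/\sqrt p$. With probability at least $1-\delta$, Algorithm~\ref{alg:small} has regret
\begin{enumerate}
\item $\tilde O(s^{1/4}\sqrt{pT})$ if $\theta^*$ is $s$-sparse and $R$ is the $\ell_1$ norm;
\item $\tilde O((r(m_1+m_2))^{1/4}\sqrt{pT})$ if $\theta^*$ is an $m_1\times m_2$ matrix of rank $r$, $p=m_1m_2$, and $R$ is the nuclear norm;
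\item $\tilde O(p^{3/4}\sqrt T)$ if $K=\B$.
\end{enumerate}
\end{corollary}

The same bounds hold when $K$ consists of the $s$-sparse vectors in $\B$, or of the matrices in $\B$ of rank at most $r$, because the widths have the same order \cite{pvy}. In that case $R(\theta^*)$ need not be known.

\section{Lower Bounds for Greedy Algorithms}\label{sec:lower}

In this section $k=2$ and the reward noise is i.i.d.\ $N(0,1)$. Fix $1\le d<p$, $0<\rho\le1$ and $T\ge d/(\sigma\rho)^2$, and put $\ell=\log(64T)$. For $0<\gamma\le\rho/\sqrt d$, consider the cube
\[
\mathcal Q_\gamma=\{-\gamma,\gamma\}^d\times\big\{\sqrt{\rho^2-d\gamma^2}\big\}\times\{0\}^{p-d-1},
\]
whose points all have norm $\rho$. Call a greedy algorithm \emph{regression based} if $\hat\theta^t$ depends only on $(z^s,y^s)_{s<t}$.

\begin{theo}[{\bf Lower Bounds on Greedy Regret}]\label{thm:lower}
Let $D=\sqrt d/\sigma^2+d$. There is a $\gamma$ such that for every greedy algorithm, even one that knows $\mathcal Q_\gamma$, some $\theta^*\in\mathcal Q_\gamma$ and some smoothed adaptive adversary give
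\[
E\,\Reg(T)\ge\frac c\ell\min\Big\{\sqrt{DT},\ \frac D{\sigma\rho}\Big\}.
\]
For regression based greedy algorithms the same statement holds with $D=d/\sigma^2$. If $T\ge d/\sigma^2$ and $\rho=\sqrt{d/T}/\sigma$, the minimum equals $\sqrt{DT}$ in both cases.
\end{theo}

Take $d+1=p$ for unstructured parameters and $d+1=s$ for sparse ones. The $\ell_1$ and $\ell_2$ norms are constant on the cube, so knowing $R(\theta^*)$ does not help. For the set of matrices of rank at most $r$, place the cube in $r$ rows or columns, with $d+1=r\max\{m_1,m_2\}$. In each case we may take $w^2$ equal to $d$ up to a logarithmic factor. Thus Theorem~\ref{thm:lower} matches Theorem~\ref{thm:all} and both bounds of Theorem~\ref{thm:small}.

The theorem follows from two propositions. The first is a standard bound for Gaussian contexts (compare \cite{han}), included for completeness. The second uses the adversary's adaptivity.

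\begin{prop}\label{prop:gauss}
Let $\mu_i^t=0$, and let $\theta^*$ be uniform on $\mathcal Q_\gamma$ with $\gamma=1/(4\sigma\sqrt T)$. Then every algorithm, greedy or not, has $E\,\Reg(T)\ge cd/(\sigma\rho)$.
\end{prop}

\begin{prop}\label{prop:attack}
Let $m=\lfloor\sqrt d\rfloor$ for the class of all greedy algorithms, and $m=d$ for the regression based class. Suppose $\sigma^2\ell\le c_0m/d$, where $c_0=2560^{-2}$. There is a $\gamma$ such that, with $\theta^*$ uniform on $\mathcal Q_\gamma$, every algorithm in the class has an adversary for which
\[
E\,\Reg(T)\ge c\min\Big\{\frac{\sqrt{mT}}\sigma,\ \frac m{\sigma^3\rho\sqrt\ell}\Big\}.
\]
\end{prop}

\section{Conclusions}

For the standard structures, the best worst case regret of a greedy algorithm in the smoothed single parameter model is $(\sqrt w/\sigma+w)\sqrt T$, up to logarithmic factors, once $T\ge w^2/\sigma^2$. Improving on $w\sqrt T/\sigma$ requires the estimator to use the contexts that were not chosen. We leave open whether the optimal rate can be attained in polynomial time when $\sigma^2p$ is large. We have not treated the multi parameter model of \cite{kmrw,swb}.

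\appendix

\section{Background and Preliminaries}

We use the following standard facts. See \cite{vers} for (F1)--(F3). Fact (F4) is the tail form of Talagrand's comparison inequality \cite[Theorems 2.2.27 and 2.4.1]{tala}; see also \cite[Section 8.6]{vers}. Fact (F5) follows from Pinsker's inequality, and (F6) from the assumption on the noise.

\begin{itemize}
\item[(F1)] An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $as$ with probability at most $e^{-s^2/2}$. A $b\times d$ standard Gaussian matrix has norm above $\sqrt b+\sqrt d+s$ with probability at most $e^{-s^2/2}$.
\item[(F2)] Write $\|X\|_{\psi_2}\le s$ when $Ee^{X^2/s^2}\le2$. In that case $Ee^{\lambda(X-EX)}\le e^{C\lambda^2s^2}$ for all $\lambda$, and $E[e^{\lambda X}-1-\lambda X]\le C\lambda^2s^2$ for $|\lambda|\le1/s$.
\item[(F3)] (Sudakov) If the points of a finite set $S$ are at mutual distance at least $a$, then $a\sqrt{\log|S|}\le Cw(S)$.
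\item[(F4)] Suppose $Ee^{\ip v\zeta}\le e^{s^2\|v\|^2/2}$ for all $v$, and let $A$ be a set of unit vectors. Then $\sup_{u\in A}|\ip u\zeta|\le Cs(w(A)+\sqrt L)$ with probability at least $1-2e^{-L}$.
\item[(F5)] Suppose a uniform sign is guessed from an observation whose two conditional laws have Kullback--Leibler divergence at most $1/2$. Then any guess, possibly randomized, is correct with probability between $1/4$ and $3/4$.
\item[(F6)] If each $a_t$ is determined by $\cF_{t-1}$ and $g^t$, then $\exp\sum_{s\le t}(a_s\omega^s-a_s^2/2)$ is a supermartingale.
\end{itemize}

Note that $L>27$ and that $2k$, $T$ and $1/\sigma$ are all at most $e^{L/10}$.

\section{Results on Gaussian Random Variables}

For an $\cF_{t-1}$-measurable vector $u$ we have, conditionally on $\cF_{t-1}$,
\begin{equation}\label{eq:gauss}
P_t\big(|\ip{x_i^t}u|>\beta\|u\|\big)\le2e^{-L},\qquad
\Big\|\max_i|\ip{g_i^t}u|\Big\|_{\psi_2}\le2\sigma\sqrt L\,\|u\|.
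\end{equation}
The first bound holds because $\beta\ge1+\sqrt{2L}$. For the second, call the maximum $M$. Then $E_t\exp(M^2/(4\sigma^2\|u\|^2))\le\sqrt2k$, and Jensen's inequality with the power $1/L$ gives the claim.

The next lemma is an anti-concentration bound in the spirit of \cite{cck,kmrw}.

\begin{lemm}\label{lem:hazard}
Let $X_i\sim N(m_i,s^2)$, $i\le k$, be independent, and let $I$ be the index of the largest. Let $S_i$ be an interval of length at most $\lambda$ that depends only on $(X_j)_{j\ne i}$. Then for $r\ge0$,
\[
P\big(X_I\in S_I,\ X_I\le m_I+rs\big)\le(r+1)\lambda/s.
\]
\end{lemm}
\begin{proof}
Fix $i$, condition on the other variables, and let $c_i=\max_{j\ne i}X_j$. The standard normal density and distribution function satisfy the Mills ratio bound $\phi(x)\le(\max\{x,0\}+1)(1-\Phi(x))$. Hence on $[c_i,m_i+rs]$ the density of $X_i$ is at most $\frac{r+1}sP(X_i\ge c_i\mid c_i)$. Integrating over $S_i$ and averaging gives
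\[
P(I=i,\ X_i\in S_i,\ X_i\le m_i+rs)\le\frac{(r+1)\lambda}sP(I=i).
\]
Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Condition on $\cF_{t-1}$ and assume $\|u\|=1$. A Gaussian variable of variance at least $\sigma^2/2$ lies in $(-\sigma_0,\sigma_0)$ with probability at most $2\sigma_0/(\sigma\sqrt\pi)\le1/4$. This settles the case $\hat\theta^t=0$, in which $z^t=x_1^t$.

Otherwise let $\hat u=\hat\theta^t/\|\hat\theta^t\|$ and write $u=a\hat u+u'$ with $u'\perp\hat u$. The variables $X_i=\ip{x_i^t}{\hat u}$ and $Y_i=\ip{x_i^t}{u'}$ are all independent. We have $\ip{z^t}u=aX_I+Y_I$, where $I$ maximizes $X_i$. If $\|u'\|^2\ge1/2$, condition on all $X_i$ and use the preceding bound. If $a^2\ge1/2$, condition on all $Y_i$. The event $|aX_i+Y_i|<\sigma_0$ then confines $X_i$ to an interval of length at most $2\sqrt2\sigma_0$. Lemma~\ref{lem:hazard} with $r=\sqrt L$ gives
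\[
P_t(|\ip{z^t}u|<\sigma_0)\le ke^{-L/2}+2\sqrt2(\sqrt L+1)\sigma_0/\sigma\le1/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Since $\ip{x_i^t-z^t}{\hat\theta^t}\le0$, we have $\ip{x_i^t-z^t}{\theta^*}\le\ip{z^t-x_i^t}{\Delta^t}\le2e_t$. This proves the first claim.

For the second, put $\rho=\|\theta^*\|$ and $r=\sqrt{2L}$. Let $\mathcal E_t$ be the event that $|\ip{g_i^t}{\Delta^t}|\le r\sigma\|\Delta^t\|$ and $\ip{g_i^t}{\theta^*}\le r\sigma\rho$ for all $i$. W.h.p.\ every $\mathcal E_t$ occurs. The variable
\[
\bar e_t=\max_i|\ip{\mu_i^t}{\Delta^t}|+r\sigma\|\Delta^t\|
\]
is $\cF_{t-1}$-measurable and at most $4r$. On $\mathcal E_t$ we have $e_t\le\bar e_t\le e_t+2r\sigma\|\Delta^t\|$.

Let $Q_t\in[0,2\bar e_t]$ be the regret of round $t$ times the indicator of $\mathcal E_t$. If $Q_t>0$, the largest of the variables $\ip{x_i^t}{\theta^*}$ is within $2\bar e_t$ of the second largest and at most $r\sigma\rho$ above its own mean. Lemma~\ref{lem:hazard} therefore gives $E_tQ_t\le4(r+1)\bar e_t^2/(\sigma\rho)$. Because $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{s\le t}(Q_s-2E_sQ_s)/(8r)$ is a supermartingale. Thus w.h.p.\ $\sum_tQ_t\le2\sum_tE_tQ_t+8rL$. Substituting the upper bound on $\bar e_t$ finishes the proof.
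\end{proof}

\section{Proofs for Small Perturbations}

By (F1) and $\sigma^2p\le1$, each context satisfies $\|x_i^t\|\le2+\sqrt{2L}\le\beta$, except with conditional probability $e^{-L}$. Together with Lemma~\ref{lem:ball}, this gives
\begin{equation}\label{eq:cov}
E_t\ip{\tilde z^t}u^2\ge(3/4-ke^{-L})\sigma_0^2\|u\|^2\ge\sigma_0^2\|u\|^2/2
\end{equation}
for every $\cF_{t-1}$-measurable $u$.

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Condition on the past of $W$, number its rounds $1,\dots,b$, and put $\lambda=\nu/b$. Then $\lambda\|\tilde z^t\|^2\le1$. Define $P_0=I$ and $P_t=P_{t-1}(I-\lambda\tilde z^t(\tilde z^t)^\top)$. Unrolling the recursion gives $\xi_W=\lambda\sum_tP_{t-1}\tilde z^ty^t$. Since $\lambda P_{t-1}\tilde z^t(\tilde z^t)^\top=P_{t-1}-P_t$, we obtain
\[
\xi_W-\theta^*=\zeta-P_b\theta^*,\qquad\zeta=\lambda\sum_{t=1}^bP_{t-1}\tilde z^t\omega^t.
\]
For a fixed vector $u$, let $u_t=P_t^\top u$. Then $u_t=u_{t-1}-\lambda\ip{\tilde z^t}{u_{t-1}}\tilde z^t$, and so
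\begin{equation}\label{eq:contract}
\|u_t\|^2\le\|u_{t-1}\|^2-\lambda\ip{\tilde z^t}{u_{t-1}}^2.
\end{equation}

Apply \eqref{eq:cov} and \eqref{eq:contract} to each coordinate vector $u$. This gives $E\|P_b\|_F^2\le pe^{-\nu\sigma_0^2/2}=pe^{-4L}\le e^{-3L}$. By Markov's inequality, $\|P_b\theta^*\|\le e^{-L}\le1/T$ except with probability $e^{-L}$.

Next, $\ip u\zeta=\sum_ta_t\omega^t$ with $a_t=\lambda\ip{\tilde z^t}{u_{t-1}}$. Summing \eqref{eq:contract} shows that $\sum_ta_t^2\le\lambda\|u\|^2$ on every sample path. By (F6), $Ee^{\ip u\zeta}\le e^{\lambda\|u\|^2/2}$ for every $u$. Hence $|\ip v\zeta|\le\sqrt{2\lambda L}\|v\|$ except with probability $2e^{-L}$. The first claim follows because $\sqrt{2\lambda L}+1/T\le\alpha_b$.

Finally, let $\bar\theta=\Pi_K(\xi_W)$. Expanding $\|\bar\theta-\xi_W\|^2\le\|\theta^*-\xi_W\|^2$ gives $\|\bar\theta-\theta^*\|^2\le2\ip{\bar\theta-\theta^*}{\xi_W-\theta^*}$. Therefore $\|\bar\theta-\theta^*\|\le2\sup_{u\in A(\theta^*)}|\ip u\zeta|+2/T$, and (F4) gives the second claim.
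\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $q_t=\|\theta^t-\bar\theta\|^2$. By convexity, every $\theta\in\cC_t$ satisfies $\|\theta-\theta^t\|^2\le\|\theta-\bar\theta\|^2-q_t$. Taking $\theta=\theta^*$ gives the first claim and $q_t\le\epsilon^2$. Taking $\theta=\theta^{t+h}$ gives $\|\theta^{t+h}-\theta^t\|^2\le q_{t+h}-q_t$. This telescopes to at most $\epsilon^2$ along each residue class modulo $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The algorithm does not use $w$, so we may take $w=\max\{1,w(A(\theta^*))\}\le\sqrt p\le1/\sigma$. Work on the event that all contexts have norm at most $\beta$ and that Lemma~\ref{lem:replay} holds for every pilot and every constraint \eqref{eq:constraints}. The lemma applies to the constraints because $x_i^s$ is determined before the window $(s,s+b]$. On this event $\theta^*\in\cC_t$ for all $t$.

Fix the episode starting after round $n$, and let $\epsilon=\|\bar\theta-\theta^*\|$. Then
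\[
\epsilon^2\le\min\{4,\ C\nu Lw^2/n\}.
\]
This also holds when $n<b_0=4\nu L$, since then $\epsilon\le1$. Let $b$ be the smallest power of two that is at least $\max\{b_0,n/w\}$, and let $h=b+1$.

Suppose $t$ and $t+h$ both belong to the episode. Then $\hat\theta^{t+h}$ and $\theta^*$ both satisfy \eqref{eq:constraints} with $s=t$ and this $b$. Hence
\[
e_t\le\beta\big(\|\hat\theta^t-\hat\theta^{t+h}\|+2\alpha_b\big).
\]
At most $h$ rounds of the episode remain, and in each of them $e_t\le\beta\epsilon$ by Lemma~\ref{lem:stable}. The same lemma now gives
\[
\sum_{t\text{ in the episode}}e_t^2\le\beta^2\big(3h\epsilon^2+8n\alpha_b^2\big).
\]
Since $h\le4(b_0+n/w)$, we have $h\epsilon^2\le16b_0+C\nu Lw\le C\nu Lw$. Also $n\alpha_b^2\le4\nu Lw$. The sum is therefore at most $CL^4w/\sigma^2$. Moreover, the terms $\sigma^2L\|\Delta^t\|^2$ in the episode sum to at most $\sigma^2Ln\epsilon^2\le CL^4w^2\le CL^4w/\sigma^2$.

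There are at most $L$ episodes, and round 1 contributes at most $CL$. Thus
\[
\sum_{t=1}^T\big(e_t^2+\sigma^2L\|\Delta^t\|^2\big)\le CL^5w/\sigma^2.
\]
Both bounds follow from Lemma~\ref{lem:reg}, the first by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs for Arbitrary Perturbations}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\Theta=\{\theta\in K:w(A(\theta))\le w\}$, which contains $\theta^*$. Suppose $\theta\in\Theta$ and $S\subseteq\Theta$ lies within distance $a$ of $\theta$. Then
\[
w(S)=w(S-\theta)\le a\,E\max\Big\{0,\sup_{u\in A(\theta)}\ip gu\Big\}\le a(w+1).
\]
By (F3), the part of $\Theta$ within distance $a$ of $\theta$ is covered by $e^{Cw^2}$ balls of radius $a/2$ with centers in $\Theta$. Start with $a=2$ and repeat this $\lceil\log_2(2T)\rceil$ times. The final centers form $\cN$.

For $\theta\in\cN$, let $S(\theta)=\sum_{t\le n}\ip{z^t}{\theta-\theta^*}^2$. Apply (F6) with $a_t=\pm\frac12\ip{z^t}{\theta-\theta^*}$. Except with probability $2|\cN|e^{-H}\le e^{-L}$, every $\theta\in\cN$ satisfies
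\[
\Big|\sum_{t\le n}\omega^t\ip{z^t}{\theta-\theta^*}\Big|\le S(\theta)/4+2H.
\]
The squared loss of $\theta$ minus that of $\theta^*$ then lies between $S(\theta)/2-4H$ and $3S(\theta)/2+4H$. By \eqref{eq:gauss}, $S(\theta^\circ)\le n\beta^2/T^2\le4H$ except with probability $2kTe^{-L}$. Hence $S(\bar\theta)\le3S(\theta^\circ)+16H\le28H$.

If $n<8H$, then $\epsilon_n=2$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:ball} and the Azuma--Hoeffding inequality give $S(\theta)\ge n\sigma_0^2\|\theta-\theta^*\|^2/2$ for all $\theta\in\cN$, except with probability $|\cN|e^{-n/8}\le e^{-L}$. Thus $\|\bar\theta-\theta^*\|^2\le56H/(n\sigma_0^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Drop the subscript $\pi$. Consider a round $t$ with current residual $r$, and let $q$ attain the minimum defining $F(r)$. Let $\pi_q(u)\propto\pi(u)e^{\eta\ip qu}$. Since $F$ is the Moreau envelope of the smooth convex function $G$,
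\[
h:=\nabla F(r)=\frac{r-q}\kappa=\nabla G(q)=\sum_u\pi_q(u)u.
\]
Thus $\|h\|\le1$, and both $h$ and $\pi_q$ are $\cF_{t-1}$-measurable.

Split the increment $v-a_tz^t$ into $d_1=v-a_t\mu^t_{i^t}$ and $d_2=-a_tg^t_{i^t}$. Note that $\|d_1\|\le2\tau$. Using $q+d_2$ as a candidate in the minimum gives
\begin{equation}\label{eq:step}
F(r+d_1+d_2)\le G(q+d_2)+\frac{\|r-q+d_1\|^2}{2\kappa}\le F(r)+X_t+Y_t+\frac{2\tau^2}\kappa,
\end{equation}
where
\[
X_t=\ip h{d_1+d_2}=\ip hv-\tau|\ip h{z^t}|,\qquad Y_t=\frac1\eta\log\sum_u\pi_q(u)e^{\eta\ip{d_2}{u-h}}.
\]

By Lemma~\ref{lem:ball}, $E_tX_t\le\|h\|-\frac34\tau\sigma_0\|h\|\le0$. By \eqref{eq:gauss}, the conditional $\psi_2$ norm of $X_t$ is at most $C\tau\sqrt L$. So (F2) and a Chernoff bound give $\sum_tX_t\le C\tau L\sqrt b$ except with probability $e^{-L}$.

For $Y_t$, put $Z_u=\ip{d_2}{u-h}$. We have $\sum_u\pi_q(u)Z_u=0$ identically. By \eqref{eq:gauss}, the conditional $\psi_2$ norm of $Z_u$ is at most $4\tau\sigma\sqrt L=400L$. Since $n\ge H$, we have $\eta\le1/(400L)$, and (F2) gives
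\[
E_te^{\eta Y_t}=1+\sum_u\pi_q(u)E_t\big[e^{\eta Z_u}-1-\eta Z_u\big]\le e^{C\eta^2L^2}.
\]
Hence $\sum_tY_t\le C\eta bL^2+L/\eta$ except with probability $e^{-L}$.

Sum \eqref{eq:step} over the $b$ rounds, using $F(0)\le G(0)=0$ and $2\tau^2b/\kappa=2\tau\sqrt b$. Finally, $G$ is 1-Lipschitz, so $G\le F+\kappa/2=F+\tau\sqrt b/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:gauss}, w.h.p.\ all $i$ and $t$ satisfy
\begin{equation}\label{eq:crude}
|\ip{x_i^t}{\theta^\circ-\theta^*}|\le\beta/T,\qquad e_t\le\beta\|\Delta^t\|.
\end{equation}
The initial rounds played with the estimate $0$ contribute at most $\beta\min\{T,2H\}\le\beta\sqrt{2HT}$ to $\sum_te_t$.

Fix an episode with $n\ge H$ and write $\epsilon=\epsilon_n$. By Lemma~\ref{lem:net}, w.h.p.\ $\theta^*\in V$. Then $\|\theta_j-\theta^*\|\le2\epsilon$ and $\|\theta_j-\theta^\circ\|\le3\epsilon$ for all $j$. In particular, the last block contributes at most $2\beta b\epsilon$. For $j<J$ and $t\in I_j$, the triangle inequality gives
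\begin{equation}\label{eq:split}
e_t\le\max_i|\ip{x_i^t-\tilde\mu_i^t}{\theta_j-\theta^*}|+f_j(\theta_j)+f_j(\theta^*).
\end{equation}

\medskip\noindent{\bf 1. Denoising error.}
We check that the true means satisfy \eqref{eq:denoise} w.h.p. The perturbations in $I_j$ are i.i.d.\ and independent of $\theta_j$. For a unit vector $u$, the sum $\sigma^{-1}\sum_{t\in I_j}\max_i|\ip{g_i^t}u|$ is a $\sqrt b$-Lipschitz function of standard Gaussians. Its mean is at most $b\sqrt{2\log(2k)}\le b\sqrt L$. By (F1) and a union bound, \eqref{eq:denoise} is feasible except with probability $|\cN|e^{-H}$.

Apply \eqref{eq:denoise} with $\theta=\theta^\circ$, and use \eqref{eq:crude}. The first terms in \eqref{eq:split} sum to at most
\begin{equation}\label{eq:part1}
3\sigma\epsilon\big(n\sqrt L+\sqrt{2nJH}\big)+\beta+1\le CL\sqrt{nH}.
\end{equation}
For the first product we used $\sigma\epsilon\le400\sqrt{LH/n}$. For the second we used $\epsilon\le2$ and $\sigma^2J\le1$.

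\medskip\noindent{\bf 2. Measurement error.}
The distribution $\pi_j$ is symmetric, and both $\pi_j$ and $M_j$ are determined by the end of block $j$. So Lemma~\ref{lem:balance} applies to every $v\in M_j$. The normalizing constant in the update of $\pi_j$ then satisfies
\[
\sum_u\pi_j(u)e^{\eta\psi_j(u)}\le2\sum_{v\in M_j}e^{\eta G_{\pi_j}(r(v))}\le2kb\,e^{\eta\Gamma}\le e^{L+\eta\Gamma}.
\]
We have $\pi_1(\theta^\circ)\ge e^{-H}$ and $\pi_J(\theta^\circ)\le1$. Using $JL\le H$ and the value of $\eta$, we get
\[
\sum_{j<J}\psi_j(\theta^\circ)\le\frac{H+JL}\eta+J\Gamma\le CL\big(\sqrt{nH}+\tau\sqrt{nJ}\big).
\]
By \eqref{eq:crude}, $|\ip{r(v)}{\theta^*-\theta^\circ}|\le b(1+\tau\beta)/T$. By (F6), each noise sum in \eqref{eq:identity} is w.h.p.\ at most $\tau\sqrt{2bL}$ in absolute value. Therefore
\begin{equation}\label{eq:part2}
b\sum_{j<J}f_j(\theta^*)\le CL\big(\sqrt{nH}+\tau\sqrt{nJ}\big).
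\end{equation}

\medskip\noindent{\bf 3. Correction of the estimate.}
Each $f_j$ is convex and 1-Lipschitz. With step size $\lambda=\epsilon/\sqrt J$ and $\theta^*\in V$, the update gives
\[
\|\theta_{j+2}-\theta^*\|^2\le\|\theta_{j+1}-\theta^*\|^2-2\lambda\big(f_j(\theta_{j+1})-f_j(\theta^*)\big)+\lambda^2.
\]
Sum this over $j<J$, using $\|\theta_2-\theta^*\|\le\epsilon$ and $\|\theta_{j+1}-\theta_j\|\le\lambda$. We obtain
\begin{equation}\label{eq:part3}
\sum_{j<J}f_j(\theta_j)\le\sum_{j<J}f_j(\theta^*)+2\epsilon\sqrt J.
\end{equation}

\medskip\noindent{\bf 4. Summing the errors.}
Combine \eqref{eq:split}--\eqref{eq:part3} with the bound for the last block, and note that $b\epsilon\sqrt J\le4\tau\sqrt{nH/J}$. The episode contributes at most
\[
C\Big(L\sqrt{nH}+L\tau\sqrt{nJ}+\beta\tau\sqrt{nH/J}\Big)\le CL^{3/2}\sqrt n\,\Big(w+\frac{\sqrt J}\sigma+\frac w{\sigma\sqrt J}\Big)
\]
to $\sum_te_t$, because $H\le CLw^2$ and $\tau=100\sqrt L/\sigma$. Since $\frac12\min\{w,\sigma^{-2}\}\le J\le w$, the last bracket is at most $C(w+\sqrt w/\sigma)$. Sum over the powers of two $n<T$ and apply Lemma~\ref{lem:reg}.
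\end{proof}

\section{Proofs for the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The cube is well defined because $d\gamma^2\le\rho^2/16$. Flipping coordinate $l\le d$ of $\theta^*$ changes the law of the history by a divergence of at most $2\gamma^2\sum_tE(z^t_l)^2\le4\gamma^2\sigma^2T=1/4$. Let $\bar\theta^t$ be the posterior mean before round $t$. By (F5),
\[
\rho^2-E\|\bar\theta^t\|^2=E\|\theta^*-\bar\theta^t\|^2\ge d\gamma^2/4.
\]
The new contexts are independent of $\theta^*$ and of the history. So the expected reward in round $t$ is at most $E\max_i\ip{g_i^t}{\bar\theta^t}=\sigma E\|\bar\theta^t\|/\sqrt\pi$. The expected optimal reward is $\sigma\rho/\sqrt\pi$. Since $\rho-x\ge(\rho^2-x^2)/(2\rho)$, each round costs at least $\sigma d\gamma^2/(8\sqrt\pi\rho)$ in expectation. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Let $n'=\min\{T,\ c_0m/(\sigma^4\rho^2\ell)\}$. The assumptions give $n'\ge d/(\sigma\rho)^2\ge m$. Let $n\ge n'/2$ be the largest multiple of $m$ not exceeding $n'$, and set $\gamma=1/(10\sigma\sqrt n)$. Then
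\begin{equation}\label{eq:params}
d\gamma^2\le\rho^2,\qquad\sigma\rho\sqrt\ell\le\gamma\sqrt m/256.
\end{equation}
Regret is nonnegative in each round, so it suffices to consider the first $n$ rounds.

\medskip\noindent{\bf 1. Keeping the second arm unplayed.}
Let $\hat u^t=\hat\theta^t/\|\hat\theta^t\|$, with $\hat u^t=0$ if $\hat\theta^t=0$. The adversary can compute this vector from the history. It will choose $v^t\in\B$ with $\ip{v^t}{\hat u^t}\le0$ and offer
\[
\mu_1^t=0,\qquad\mu_2^t=\tfrac12v^t-2\sigma\sqrt\ell\,\hat u^t.
\]
We have $\mu_2^t\in\B$ because $\sigma^2\ell\le c_0$. Arm 2 is played only if $\ip{g_2^t-g_1^t}{\hat u^t}>2\sigma\sqrt\ell$, which has conditional probability at most $e^{-\ell}=1/(64T)$.

Let $Q_t$ be $\ip{v^t}{\theta^*}$ clipped to $[0,\gamma\sqrt m]$. With conditional probability at least $1/4$, arm 1 is played and $\ip{g_2^t-g_1^t}{\theta^*}\ge0$. The regret of the round is then at least $Q_t/2-2\sigma\rho\sqrt\ell$. Hence
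\begin{equation}\label{eq:lowreg}
E\,\Reg(T)\ge\sum_{t\le n}\Big(\frac{EQ_t}8-\frac{\sigma\rho\sqrt\ell}2\Big).
\end{equation}
It suffices to arrange that $EQ_t\ge\gamma\sqrt m/32$ for every $t\le n$. Indeed, \eqref{eq:params} and \eqref{eq:lowreg} then give $E\,\Reg(T)\ge n\gamma\sqrt m/512=\sqrt{nm}/(5120\sigma)$, which is the claim.

Define the \emph{forced process} by always playing arm 1, extending the estimator arbitrarily to histories it would not produce. The real and forced processes can be coupled to agree for $n$ rounds with probability at least $63/64$. Since $0\le Q_t\le\gamma\sqrt m$, it is enough to prove that
\begin{equation}\label{eq:goal}
EQ_t\ge3\gamma\sqrt m/64\qquad\text{in the forced process.}
\end{equation}

\medskip\noindent{\bf 2. Regression based algorithms.}
Here $m=d$. Let $\theta_\parallel$ be the projection of $\theta^*$ onto $\{a\hat u^t:a\ge0\}$. Let $v^t$ be the unit vector along $\theta^*-\theta_\parallel$, or $0$ if this difference vanishes. Then $\ip{v^t}{\hat u^t}\le0$ and
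\[
\ip{v^t}{\theta^*}=\|\theta^*-\theta_\parallel\|\ge\tfrac12\|\theta^*-\rho\hat u^t\|.
\]
The inequality holds because $\|\theta_\parallel-\rho\hat u^t\|\le\rho-\|\theta_\parallel\|\le\|\theta^*-\theta_\parallel\|$.

In the forced process, $\hat u^t$ is a function of the samples $(g_1^s,\ip{g_1^s}{\theta^*}+\omega^s)$ for $s<t$. Flipping one coordinate of $\theta^*$ changes their law by a divergence of at most $2\gamma^2\sigma^2n\le1/2$. Let $N$ count the $l\le d$ with $\hat u^t_l\theta^*_l\le0$. By (F5), $EN\ge d/4$. Also $Q_t\ge\gamma\sqrt N/2\ge\gamma N/(2\sqrt d)$. Thus $EQ_t\ge\gamma\sqrt d/8$, which proves \eqref{eq:goal}.

\medskip\noindent{\bf 3. The adversary for general greedy algorithms.}
Here $m=\lfloor\sqrt d\rfloor$. Let $\vartheta$ denote the first $d$ coordinates of $\theta^*$, and fix disjoint sets $G_1,\dots,G_m\subseteq\{1,\dots,d\}$ of size $m$. Split the $n$ rounds into $m$ phases of length $b=n/m$. Our assumptions give $b\ge d/(2m\sigma^2)\ge d/(2c_0)\ge100d$.

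Let the rows of $Z_j\in\R^{b\times d}$ be the first $d$ coordinates of the vectors $g_1^t$ in phase $j$. Let $Y_j\in\R^b$ list the values $y^t-(g_1^t)_{d+1}\theta^*_{d+1}$ in that phase. In the forced process, $Y_j$ equals $Z_j\vartheta$ plus standard Gaussian noise. Put $\Lambda=4\sigma^2b$, and let $W_j$ be the square root of the positive part of $\Lambda I-Z_j^\top Z_j$. At the end of phase $j$, the adversary privately draws $Y_j'\sim N(W_j\vartheta,I)$ and forms
\[
\Xi_j=\sum_{i\le j}\big(Z_i^\top Y_i+W_iY_i'\big),\qquad\Xi_0=0.
\]
The extra observations serve to make the posterior a product distribution.

At the start of phase $j$, the adversary draws $\vartheta'_l\in\{-\gamma,\gamma\}$ independently for $l\in G_j$, with probabilities proportional to $\exp(\vartheta_l'\,\Xi_{j-1,l})$. It also draws a uniform sign $S_j$. It sets
\[
v_j=S_j\,\frac{\vartheta_{G_j}-\vartheta'_{G_j}}{2\gamma\sqrt m}\in\B,
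\]
extended by zero outside $G_j$. In round $t$ of the phase it uses $v^t=s_tv_j$, where $s_t=1$ if $\ip{v_j}{\hat u^t}\le0$ and $s_t=-1$ otherwise. Let $N_j=m\|v_j\|^2$ be the number of coordinates at which $\vartheta_{G_j}$ and $\vartheta'_{G_j}$ differ. Then $\ip{v_j}{\theta^*}=S_j\gamma N_j/\sqrt m$, so
\begin{equation}\label{eq:Q}
Q_t=\mathbf 1\{s_t=S_j\}\,\gamma N_j/\sqrt m.
\end{equation}

\medskip\noindent{\bf 4. The sign stays hidden.}
Work in the forced process. By (F1), $\|Z_j\|^2\le\Lambda$ for all $j$, except with probability $me^{-b/8}\le1/64$. Condition on any realization of all the perturbations for which this holds. The perturbations are independent of $\vartheta$, of the reward noise and of the adversary's random seeds.

Fix a phase $j$ and let $\mathcal D=(Y_i,Y_i')_{i<j}$. This is a Gaussian linear observation of $\vartheta$ with Gram matrix $(j-1)\Lambda I$. On the cube its likelihood is proportional to $\exp\ip\vartheta{\Xi_{j-1}}$. So the coordinates of $\vartheta$ are independent given $\mathcal D$, and each $\vartheta'_l$ is drawn from the posterior of $\vartheta_l$.

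Given $\vartheta$, we have $\Xi_{j-1,l}\sim N((j-1)\Lambda\vartheta_l,(j-1)\Lambda)$. The two possible laws have divergence at most
\[
2\gamma^2m\Lambda=8\gamma^2\sigma^2n\le1/2.
\]
Since $\vartheta_l'$ is a randomized guess of $\vartheta_l$ from $\Xi_{j-1,l}$, (F5) gives $EN_j\ge m/4$.

Let $\cG$ be generated by $\mathcal D$, the coordinates of $\vartheta$ outside $G_j$, and $v_1,\dots,v_{j-1}$. These earlier vectors depend only on $\mathcal D$, those coordinates and independent seeds. Hence $\vartheta_{G_j}$ and $\vartheta'_{G_j}$ are i.i.d.\ given $\cG$. Let $\cG'$ be generated by $\cG$, $v_j$ and $\vartheta_{G_j}+\vartheta'_{G_j}$. Swapping $\vartheta_{G_j}$ with $\vartheta'_{G_j}$ and negating $S_j$ preserves both the conditional law and these generators. Therefore $S_j$ is uniform given $\cG'$.

We have $\vartheta_{G_j}=\frac12(\vartheta_{G_j}+\vartheta'_{G_j})+S_j\gamma\sqrt m\,v_j$. Given $\cG'$, the two values of $S_j$ thus give Gaussian laws for $Y_j$ with divergence
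\[
2\gamma^2m\|Z_jv_j\|^2\le2\gamma^2m\Lambda\le1/2.
\]
By induction over rounds, all contexts, rewards and estimates up to the end of phase $j$ are determined by $\cG'$ and $Y_j$. The same then holds for $s_t$, and (F5) gives $P(s_t=S_j\mid\cG')\ge1/4$. Since $N_j$ is $\cG'$-measurable, \eqref{eq:Q} yields $EQ_t\ge\gamma\sqrt m/16$. Removing the conditioning on the perturbations multiplies this bound by at least $63/64$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m$ as in Proposition~\ref{prop:attack}. For either class of algorithms, $D\le2m/\sigma^2+d$. If $\sigma^2\ell>c_0m/d$, then $D\le C\ell d$, and Proposition~\ref{prop:gauss} gives the bound. Otherwise $D\le3m/\sigma^2$, and Proposition~\ref{prop:attack} gives it. Both propositions average over the cube, so the bound holds for some point of it. Finally, if $\rho=\sqrt{d/T}/\sigma$, then $D/(\sigma\rho)=D\sqrt{T/d}\ge\sqrt{DT}$, because $D\ge d$.
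\end{proof}

\end{document}
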